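# A SHORT PROOF THAT THE MAXIMAL INVARIANT PREDICTOR IS OUT-OF-DISTRIBUTION OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor is Out-of-Distribution (OOD) optimal if no other predictor has a smaller worst-case loss over environments. The main theorem of Koyama & Yamaguchi (2020) obtains such a predictor from a *Maximal Invariant Predictor* (MIP), an invariant feature whose mutual information with the target is largest. It assumes that one invariant feature generates all the others and that some invariant feature is *controllable*. We prove the theorem with one line of inequalities and one use of the chain rule for mutual information. The earlier argument proceeds by showing that the MIP is itself controllable. Our proof has no such step, and a finite example shows that the step can fail even though the theorem holds.

## 1 INTRODUCTION

The relation between an input $X$ and a target $Y$ often depends on the environment in which the data are collected. If $L_\epsilon(f)$ is the loss of a predictor $f$ in the environment $\epsilon$, and $\mathcal A$ is the set of environments, the OOD problem is

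$$\arg\min_f\ \sup_{\epsilon\in\mathcal A}L_\epsilon(f).\tag{1}$$

One approach is to predict from a feature $\Phi$ of $X$ for which the law of $Y$ given $\Phi$ is the same in every environment. Writing $\mathcal I$ for the set of these invariant features, Huszár (2019) proposed the choice

$$\Phi^*\in\arg\max_{\Phi\in\mathcal I}I(Y;\Phi).\tag{2}$$

When does (2) solve (1)? Koyama & Yamaguchi (2020), henceforth KY, answer this in their Theorem 3.6, restated as their Theorem B.5. The theorem involves a controllable feature $\Phi$, a generator $\Phi_0$ of $\mathcal I$, and a solution $\Phi^*$ of (2). Their proof shows that controllable features give optimal predictors, and then argues that the three features generate the same sigma algebra.

We compare the losses of these features instead. Let $f_\Phi$ be the regression of $Y$ on $\Phi$, and let $\tilde\epsilon$ be the environment that controllability assigns to $\epsilon$. Then every predictor $f$ satisfies

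$$L_\epsilon(f_{\Phi_0})\ \le\ L_\epsilon(f_\Phi)\ =\ L_{\tilde\epsilon}(f_\Phi)\ \le\ L_{\tilde\epsilon}(f).\tag{3}$$

Both inequalities say only that a conditional mean minimizes the loss. The chain rule then shows that $\Phi^*$ and $\Phi_0$ give the same predictor. Our contributions are the following.

1. We give a short, self-contained proof of the MIP theorem for every Bregman loss. It needs no densities and no overlap between environments.
2. We show that the hypotheses do not make the MIP controllable. The first inequality in (3) therefore also closes a gap in the earlier proof.

Section 2 fixes the setting, Section 3 states the results, and Section 4 mentions further literature. Appendix A contains the whole proof, and Appendix B contains the examples.

## 2 NOTATIONS AND PROBLEM SETTING

**Notation** All random variables take values in standard Borel spaces. We write $W\in\sigma(Z)$ if $W$ is a measurable function of $Z$. A *feature* is an element of $\sigma(X)$. The environment is a random variable $\mathcal E$ with support $\mathcal A$. We write $P_\epsilon,\mathbb E_\epsilon$ for the law of $(X,Y)$ and the expectation in the environment $\epsilon$. The symbols $P$, $\mathbb E$ and $I$ without subscript refer to the pooled law.

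**Formal Problem Statement** The target and the predictors take values in a convex Borel set $C\subseteq\mathbb R^d$, and $Y$ is integrable under $P$ and each $P_\epsilon$. For a differentiable convex function $g$ on $C$, put

$$D(y,a)=g(y)-g(a)-\langle y-a,\nabla g(a)\rangle\ \ge 0,\qquad L_\epsilon(f)=\mathbb E_\epsilon[D(Y,f(X))]\in[0,\infty].$$

We also allow the Kullback–Leibler (KL) loss on the closed simplex. A predictor is *OOD optimal* if it solves (1) among all measurable predictors.

**Invariance assumption** A feature $\Phi$ belongs to $\mathcal I$ if a single kernel $K_\Phi$ is a conditional law of $Y$ given $\Phi$ under every $P_\epsilon$, and hence also under $P$. Let $f_\Phi(X)$ be the mean of $K_\Phi(\Phi,\cdot)$, with a fixed default value where the mean does not exist. Then

$$f_\Phi(X)\in\sigma(\Phi)\ \text{ is a version of }\mathbb E[Y|\Phi]\text{ and of every }\mathbb E_\epsilon[Y|\Phi].\tag{4}$$

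We say that $\Phi_0\in\mathcal I$ *generates* $\mathcal I$ if $\mathcal I\subseteq\sigma(\Phi_0)$. A *MIP* is a solution of (2).

## 3 THEORY

### 3.1 RELATED THEORETICAL WORKS

The proof in KY has five stages.

1. It splits the environment into two components, using a result of Darmois.
2. It proves an independence property of one component (Lemma B.1).
3. It replaces a competing predictor by a conditional average using Jensen's inequality, and compares this average with the conditional mean (Proposition B.2).
4. It argues that a controllable feature has no more informative invariant refinement (Proposition B.4).
5. It identifies the sigma algebras of $\Phi$, $\Phi_0$ and $\Phi^*$ (Theorem B.5).

A later version (Koyama & Yamaguchi, 2021) states the conclusion for the generator $\Phi_0$. It still uses a functional representation lemma, and it requires the loss to be convex in both arguments.

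Our proof keeps the equality of laws behind stage 2 and the optimality of the conditional mean in stage 3. It needs neither the splitting nor the averaging, and so it needs no convexity in the prediction. One inequality and the chain rule replace stages 4 and 5.

The individual ideas in (3) are known. Passing to an environment in which the remaining covariates are uninformative is the method of Rojas-Carulla et al. (2018, Theorem 4), on which KY build. It is a form of the classical way of proving a rule minimax by showing that it is Bayes for unfavourable distributions.

The closest other work is Kühne et al. (2026), which treats subsets of covariates in a structural causal model. They show that the stable blanket predicts at least as well as the causal parents in each environment, which parallels our first inequality. They also prove its worst-case optimality under their Assumption 1, which parallels Definition 3.1 below and the rest of (3). That assumption concerns the same feature whose optimality is claimed. In the MIP theorem only a coarser feature is assumed controllable. Our observation is that the two comparisons, made for different features, prove this theorem without transferring controllability from one feature to the other.

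### 3.2 MAXIMAL INVARIANT PREDICTOR

KY write $\epsilon=(\epsilon_\phi,\epsilon_\psi)$, where $\epsilon_\psi$ has no influence on the law of $\Phi$. Their controllability condition asks that each $\epsilon_\phi$ admit some $\tilde\epsilon_\psi$ with $X\perp Y\mid\Phi$ in the environment $(\epsilon_\phi,\tilde\epsilon_\psi)$. Taking $\tilde\epsilon=(\epsilon_\phi,\tilde\epsilon_\psi)$ gives the following property, which is all we need.

**Definition 3.1.** *A feature $\Phi\in\mathcal I$ is controllable if every $\epsilon\in\mathcal A$ has a partner $\tilde\epsilon\in\mathcal A$ such that $\Phi$ has the same law under $P_\epsilon$ and $P_{\tilde\epsilon}$, and $X\perp Y\mid\Phi$ under $P_{\tilde\epsilon}$.*

In KY's illustration, $\Phi$ is the appearance of an animal, and the partner environment photographs the same animals against a blank screen.

We use one standard property of the loss (Banerjee et al., 2005), whose proof we include.

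**Lemma 3.2.** *Under any law for which $Y$ is integrable, every $C$-valued $W\in\sigma(Z)$ satisfies $\mathbb E[D(Y,\mathbb E[Y|Z])]\le\mathbb E[D(Y,W)]$.*

**Theorem 3.3 (MIP theorem).** *Suppose that $\Phi_0$ generates $\mathcal I$ and that some $\Phi\in\mathcal I$ is controllable.*

*(a) The predictor $f_{\Phi_0}$ is OOD optimal.*

*(b) The generator $\Phi_0$ is a MIP. If the maximum in (2) is finite, then every MIP $\Phi^*$ gives this same optimal predictor: $\mathbb E[Y|\Phi^*]=f_{\Phi_0}(X)$ almost surely.*

The proofs are in Appendix A. Our statement makes three points in KY's formulation explicit. In each case the other reading makes the theorem false, as Appendix B.2 shows.

- **Influence on $\Phi$.** The law of $\Phi$ must stay fixed when $\epsilon_\psi$ varies and $\epsilon_\phi$ does not. KY use this between their equations (19) and (20). The pairwise independences that they list do not imply it.
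- **Finite information.** This is automatic for finitely many labels. It is not needed if the MIP is taken to be $\Phi_0$, as in KY's proof, but it is needed for a claim about all maximizers.
- **Order of the arguments.** The prediction is the second argument of $D$. KY display it first, but their equation (13), which is Lemma 3.2, requires the present order. For squared loss there is no difference.

Finally, controllability cannot in general be transferred to the MIP.

**Proposition 3.4.** *There is a finite model satisfying the hypotheses of Theorem 3.3 in which no MIP is controllable and the first inequality in (3) is strict for some $\epsilon$.*

The reason is that a blank screen may remove invariant information along with spurious information. The model is given in Appendix B.1.

## 4 OTHER RELATED WORKS

Invariant features were proposed as a route to (1) by Rojas-Carulla et al. (2018) and Arjovsky et al. (2019). Liu et al. (2021) state the optimality of the MIP under a sufficiency assumption, namely that the target is a function of the invariant feature plus noise independent of $X$. Toyota & Fukumizu (2024) prove the optimality of Invariant Risk Minimization, under further conditions, when the environments comprise all laws sharing a given conditional law of $Y$ on a block of coordinates. They show that continuous invariant features factor through that block, so it plays the part of $\Phi_0$. These results rely on structure that Theorem 3.3 does not assume.

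# APPENDIX

## A PROOF OF THE MIP THEOREM

Beyond basic properties of conditional laws, we use only the textbook chain rule (Polyanskiy & Wu, 2025, Chapter 3). It states that $I(Y;U,V)=I(Y;U)+I(Y;V|U)$, where all terms lie in $[0,\infty]$ and the last one vanishes if and only if $Y\perp V\mid U$.

*Proof of Lemma 3.2.* Let $\mu$ be a law on $C$ with mean $m$, and let $a\in C$. By the definition of $D$,

$$D(y,a)=D(y,m)+D(m,a)+\langle y-m,\nabla g(m)-\nabla g(a)\rangle .$$

The last term has $\mu$-integral zero, so

$$\int D(y,a)\,\mu(dy)=\int D(y,m)\,\mu(dy)+D(m,a)\ \ge\ \int D(y,m)\,\mu(dy).$$

(For KL on the closed simplex, both sides of the equality are $\int\sum_i y_i\log y_i\,d\mu-\sum_i m_i\log a_i$.) Take $\mu$ to be the law of $Y$ given $Z$, take $a=W$, and integrate over $Z$. □

*Proof of Theorem 3.3.* (a) Fix a predictor $f$ and an environment $\epsilon$ with partner $\tilde\epsilon$. We check the three steps of

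$$L_\epsilon(f_{\Phi_0})\ \le\ L_\epsilon(f_\Phi)\ =\ L_{\tilde\epsilon}(f_\Phi)\ \le\ L_{\tilde\epsilon}(f).$$

1. By (4), $f_{\Phi_0}(X)=\mathbb E_\epsilon[Y|\Phi_0]$ and $f_\Phi(X)\in\sigma(\Phi)\subseteq\sigma(\Phi_0)$. Apply Lemma 3.2 under $P_\epsilon$ with $Z=\Phi_0$.
2. The two environments share the law of $\Phi$ and the kernel $K_\Phi$. They therefore share the law of $(\Phi,Y)$, which determines the loss of $f_\Phi$.
3. Since $X\perp Y\mid\Phi$ under $P_{\tilde\epsilon}$, we have $f_\Phi(X)=\mathbb E_{\tilde\epsilon}[Y|\Phi]=\mathbb E_{\tilde\epsilon}[Y|X]$. Apply Lemma 3.2 under $P_{\tilde\epsilon}$ with $Z=X$.

Hence $\sup_\epsilon L_\epsilon(f_{\Phi_0})\le\sup_\epsilon L_\epsilon(f)$.

(b) Every $\Phi^*\in\mathcal I$ is a function of $\Phi_0$, so

$$I(Y;\Phi_0)=I(Y;\Phi^*)+I(Y;\Phi_0|\Phi^*).$$

Thus $\Phi_0$ is a MIP. If $\Phi^*$ is also a MIP and the maximum is finite, the last term is zero. Then $Y\perp\Phi_0\mid\Phi^*$, and $\mathbb E[Y|\Phi^*]=\mathbb E[Y|\Phi_0]=f_{\Phi_0}(X)$ almost surely. □

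This completes the proof. Nothing below is used in it.

**Remark A.1 (Versions).** The variable $\mathbb E[Y|\Phi^*]$ is defined only up to a $P$-null set, and the theorem identifies a representative that is optimal over all environments. Any other representative has the same loss for almost every $\epsilon$, and for every $\epsilon$ with $P_\epsilon\ll P$. In particular, all representatives are optimal when each environment has positive probability. In general one has to be chosen: if $X=Y=\mathcal E$ is uniform on $[0,1]$, altering the identity predictor at one point destroys its optimality for squared loss.

## B EXAMPLES

The loss is the squared loss unless stated otherwise.

### B.1 A MIP THAT IS NOT CONTROLLABLE

*Proof of Proposition 3.4.* Take three equally likely environments $0,1,2$. For $\epsilon\in\{1,2\}$, let $X$ be uniform on $\{1,2,3,4\}$ and let $Y=\mathbf 1\{X\in\{\epsilon,4\}\}$. In environment $0$, draw $(X,Y)$ as in environment $1$ and then replace $X$ by $0$ unless $X=4$.

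Let $\Phi=\mathbf 1\{X=4\}$. The law of $(\Phi,Y)$ is the same in all environments, and $X$ is a function of $\Phi$ in environment $0$. So $\Phi$ is invariant and controllable. It is also controllable in KY's formulation, with $\mathcal E_\psi=\mathcal E$.

An invariant feature cannot separate the inputs $1$ and $2$. Indeed, a level set $S$ containing $1$ but not $2$ has the same probability in environments $1$ and $2$, whereas

$$P_1(X\in S,Y=1)-P_2(X\in S,Y=1)=\tfrac14 .$$

Let $\Phi_0$ have the level sets $\{0\},\{1,2\},\{3\},\{4\}$. The conditional probabilities of $Y=1$ on these sets are $\frac13,\frac12,0,1$ in every environment where they are defined. Hence $\Phi_0$ is invariant and generates $\mathcal I$. The four values are distinct, so by Theorem 3.3(b) every MIP has exactly these level sets.

In environments $1$ and $2$, $X$ determines $Y$ and $\Phi_0$ does not, so neither can be a partner for $\Phi_0$. In environment $0$, the law of $\Phi_0$ differs from its law in environment $1$. Thus environment $1$ has no partner, and $\Phi_0$ is not controllable. Finally, $L_1(f_{\Phi_0})=\frac18<\frac16=L_1(f_\Phi)$. □

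Here $I(Y;\Phi)<I(Y;\Phi_0)$, contrary to KY's Proposition B.4 in the form in which it is applied. The equality of conditional laws derived there holds almost surely in the partner environment, but need not hold under the pooled law.

### B.2 THE CONVENTIONS IN THE STATEMENT

**Pairwise independence is not enough.** Let $\mathcal E=(\mathcal E_\phi,\mathcal E_\psi)$ consist of independent bits with means $\frac23$ and $\frac12$. Let $X\in\{*,0,1\}$ and $Y$ be distributed as follows.

| Environment | Law of $(X,Y)$ |
|---|---|
| $(0,0)$ and $(1,1)$ | $(X,Y)=(*,0)$. |
| $(0,1)$ | $X$ is a fair bit and $Y=X$. |
| $(1,0)$ | With probability $\frac12$, $(X,Y)=(*,0)$. Otherwise $X$ is a fair bit, and $Y$ is $X$ flipped with probability $\frac14$. |

The feature $\Phi=\mathbf 1\{X\ne *\}$ is invariant, and it is the only invariant feature up to relabelling. Environment $(0,0)$ forces $Y=0$ on the level set containing $*$, so environment $(1,0)$ excludes both $0$ and $1$ from that set. Moreover $\{1\}$ cannot be a level set, because $P_\epsilon(Y=1|X=1)$ takes the values $1$ and $\frac34$. Thus $\Phi$ is both the generator and the MIP.

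We have $P(\Phi=1|\mathcal E_\psi)=\frac13$, so $\mathcal E_\psi\perp\Phi$ as well as $\mathcal E_\psi\perp\mathcal E_\phi$. No strictly finer function of $\mathcal E$ is independent of $\Phi$, because no single environment has $P_\epsilon(\Phi=1)=\frac13$. For each $\epsilon_\phi$, the choice $\tilde\epsilon_\psi=\epsilon_\phi$ makes $X$ constant, so that $X\perp Y\mid\Phi$. All hypotheses therefore hold in the pairwise reading. Yet the worst-case loss of $f_\Phi$ is $\frac14$, and that of $f(X)=\mathbf 1\{X=1\}$ is $\frac18$.

**A maximizer of infinite information need not be optimal.** Take one environment, and let $X=Y=(U,V)$ be uniform on $[0,1]^2$. Every feature is invariant, and $X$ is a controllable generator. Since $I(Y;U)=\infty$, the feature $U$ is a MIP. Its predictor has loss $\frac1{12}$, while the optimal loss is $0$.

**The arguments of $D$ cannot be exchanged.** Take one environment and $g(t)=t\log t$ on $(0,\infty)$. Let $Y=XW$, where $X$ and $W$ are independent and uniform on $\{1,2\}$ and $\{1,4\}$ respectively. Again $X$ is a controllable generator and a MIP. The derivative of $\mathbb E[D(a,Y)|X]$ in $a$ is $\log a-\mathbb E[\log Y|X]$. Its unique minimizer is therefore $2X$, whereas $\mathbb E[Y|X]=\frac52X$.
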